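# A Spectral Residual Method with Adaptive Memory: Global Convergence, and the Optimal Deterministic Complexity Exponent under Exponential Residual Decay

Claude

*Autonomous unpublished manuscript*

**Abstract:** Using finite machine precision, Cheng and Dai (2012) argued that their adaptive nonmonotone spectral residual method gives $\liminf\|F(x_k)\|=0$ unless it meets a point with $F^TJF\le c\|F\|^2$. We show that this fails in exact arithmetic. We then modify the line search so that it backtracks whole runs of spectral steps, of adaptive length. If $F$ is locally Lipschitz and the initial level set is bounded, every limit point minimizes $\|F\|$ over its entire trajectory of $\dot x=-F(x)$. The usual conclusion $F^TJF=0$ is only the first-order condition for this property. If $F$ is $\Lambda$-Lipschitz and the residual along every trajectory is at most $Ce^{-\mu t}$ times its initial value, the method converges R-linearly. Halving the residual then costs at most $C^{\kappa/2}$ evaluations times a polynomial in $C$ and $\kappa=\Lambda/\mu$. For fixed $C>1$ and $\kappa\to\infty$, no deterministic algorithm using values of $F$ has a smaller exponent on this class, even in dimension $O(\kappa)$.

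**Key words:** *nonlinear equations, spectral residual method, nonmonotone line search, evaluation complexity*

**Mathematics Subject Classification:** *65H10, 65K05, 65Y20*

## 1 Introduction

This paper aims to strengthen the convergence theorem of Cheng and Dai [6] for the system

$$F(x)=0,\qquad F:R^n\to R^n, \tag{1.1}$$

when only values of $F$ are available. We use the Euclidean norm, put $f(x)=\|F(x)\|^2$, and write $J$ for the Jacobian when it exists.

Spectral residual methods move along $\pm F(x_k)$, with a trial stepsize $\sigma_k$ given by the quotient of Barzilai and Borwein [2]. They were introduced by La Cruz and Raydan [17]. The derivative-free version DF-SANE [16] combines the nonmonotone line searches of [9] and [18].

The method ANSRM of [6] uses the adaptive reference value $f_r$ of Dai and Zhang [7]. It starts with $f_r=f(x_1)$, truncates $\sigma_k$ to $[\alpha_{min},\alpha_{max}]$, and accepts the first trial point if

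$$f(x_k-\sigma_kF(x_k))\le f_r+\eta_k-\gamma f(x_k), \tag{1.2}$$

where $\eta_k>0$ and $\sum\eta_k\le\eta<\infty$. Given integers $P>M>L$, let $f_{max}$ be the largest of the last $\min\{k,M-1\}$ values of $f$. The reference value is revised in only two situations. The first is that $L$ consecutive iterations bring no new best value. The second is that more than $P$ consecutive first trials have been accepted and

$$f_{max}>f(x_k),\qquad \frac{f_r-f(x_k)}{f_{max}-f(x_k)}\ge\gamma_2 . \tag{1.3}$$

Theorem 3.1 of [6] assumes $F\in C^1$, $f\in C^2$ and a bounded level set. It states that, for small $c>0$, either some iterate satisfies $F=0$ or $F^TJF\le c\|F\|^2$, or else $\liminf\|F(x_k)\|=0$. Its proof treats each strict decrease as a decrease by at least the machine precision.

The same kind of alternative appears elsewhere. The theorems in [16] and [20] conclude that $F^TJF=0$ at limit points. We call a nonsolution with this property a *breakdown point*. For a Lipschitz Jacobian, Grapiglia and Chorobura [8] reach an approximate zero or an approximate breakdown point in $O(\varepsilon^{-2}|\log\varepsilon|)$ evaluations. They also obtain $O(|\log\varepsilon|)$ for strongly monotone $F$. Birgin and Martínez [3] reach $J^TF=0$ by adding non-residual directions. None of these results excludes a local minimizer of $f$ that is not a solution.

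To go further, let $\varphi_t(x)$ be the solution of

$$\dot x=-F(x) \tag{1.4}$$

starting from $x$. Since $\frac{d}{dt}f(\varphi_t(x))=-2F^TJF$, a breakdown point is just a stationary point of $f$ along its trajectory. Moreover, the inequality $F^TJF\ge\mu\|F\|^2$ on $R^n$, which excludes the alternative in [6] for $c<\mu$, is equivalent to the case $C=1$ of

$$\|F(\varphi_t(x))\|\le Ce^{-\mu t}\|F(x)\|\qquad\text{for all }x\in R^n,\ t\ge0. \tag{1.5}$$

For $C>1$, this condition allows breakdown points and nonzero local minima of $f$.

We modify the line search and prove the following results in exact arithmetic.

1. If $F$ is locally Lipschitz and the initial level set is bounded, every limit point is a *global* minimizer of $f$ along its trajectory (Theorem 3.1). In particular, $F(x_k)\to0$ if (1.4) also has a strict Lyapunov function with bounded level sets (Corollary 3.2).
2. If $F$ is $\Lambda$-Lipschitz and satisfies (1.5), the convergence is R-linear. Halving the residual costs at most $C^{\kappa/2}$ evaluations times a polynomial factor, where $\kappa=\Lambda/\mu$. The cost is polynomial in $C$ and $\kappa$ if distances between trajectories obey the same decay bound (Theorem 3.3). The method does not use $C$, $\mu$ or $\Lambda$.
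3. For fixed $C>1$ and $\kappa\to\infty$, the exponent $\kappa/2$ is optimal on this class among all deterministic algorithms using values of $F$. Randomized algorithms also need exponentially many evaluations (Theorem 4.1).

Several ingredients are known. Taking unchecked steps and returning after a failure is the watchdog technique [5], applied to spectral steps in [10]. Following (1.4) past local minimizers of $f$ is the idea of pseudo-transient continuation [14, 15], whose analysis assumes a sufficiently small initial time step. For gradient systems, convergent methods that never evaluate the potential are known [22]. To our knowledge, Theorem 3.1 is new for spectral residual methods, and the matching complexity exponents under (1.5) are new for methods of any kind.

Section 2 explains why the line search must change and states the method. Section 3 contains the convergence analysis and Section 4 the lower bounds. Section 5 discusses the scope of the results.

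## 2 Spectral Residual Method with Adaptive Memory

We begin with two examples. The first shows that the theorem of [6] does not hold in exact arithmetic. It uses a four-step cycle of the secant method, a phenomenon exhibited for the Barzilai–Borwein method without line search in [4].

Let $F:R\to R$ be smooth, with $F'\ge1$ and

$$F(x)=\tfrac32(x-1)\quad(x\le0),\qquad F(x)=x+1\quad(x\ge\tfrac25).$$

Run ANSRM with $L\ge4$, $\gamma_2\ge3$, $\gamma\le1/4$ and $[1/4,1]\subset[\alpha_{min},\alpha_{max}]$. These choices include parameters recommended in [6]. Take $x_1=3$ and $\sigma_1=0.64$, so that $f_r=16$ and $x_2=0.44$.

Put $a_*=\sqrt{180}-13\approx0.416$. While first trials are accepted, the iterates repeat the pattern

$$a\ \to\ -1\ \to\ \frac{2a-1}{a+4}\ \to\ 1\ \to\ \frac{5a+11}{a+31},\qquad a\in(a_*,0.44].$$

All secant slopes lie in $[1,4]$, so no stepsize is truncated. The last point lies in $(a_*,a)$. At the first four points, $|F|$ equals $1+a<3/2$, then $3$, then a number in $(3/2,2)$, and then $2$.

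A new best value therefore occurs every four iterations, and the first revision rule is never used. When the second rule is tested, $f_{max}=9$. If $f(x_k)<9$, the quotient in (1.3) is at most $12/5<\gamma_2$. So $f_r$ stays at $16$ and (1.2) always holds. Hence $|F(x_k)|>1.4$ for all $k$, although $F^TJF\ge\|F\|^2$ everywhere.

Counting only sufficiently large improvements of the best value, as in [11], breaks this cycle. It does not help in the second example. Let $F(x)=(x/b)^3-3x/b+3$ and $x_1=b>0$. Then $F(b)=1$, $F(-b)=5$, and $F\ge1$ on $[-b,\infty)$. Consider any method that keeps $f(x_k)\le f(x_1)+\eta<25$ and takes steps of length at most $\alpha_{max}|F(x_k)|$. Its iterates must avoid an interval around $-b$ whose length is proportional to $b$. For large $b$ they cannot cross it, so the method fails.

The reference value must therefore be allowed to grow. Also, reducing the stepsize should not force the search to stay closer to the current point. We achieve both by backtracking a run of $L$ steps and doubling $L$ after each failure.

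Fix $0<\alpha_{min}\le\alpha_{max}$ and $\gamma\in(0,3/4]$. The *run* from $(x,\sigma)$ with damping factor $\alpha$ is defined by $z_0=x$, $\hat\sigma_0=\sigma$ and

$$z_{l+1}=z_l-\alpha\hat\sigma_lF(z_l),\qquad
\hat\sigma_{l+1}=\max\Big\{\alpha_{min},\min\Big\{\frac{\|\Delta z_l\|^2}{|\Delta z_l^T\Delta F_l|},\alpha_{max}\Big\}\Big\}. \tag{2.1}$$

Here $\Delta z_l=z_{l+1}-z_l$ and $\Delta F_l=F(z_{l+1})-F(z_l)$. A quotient with zero denominator is read as $+\infty$.

**Algorithm 2.1** (Nonmonotone line search at level $j$, from $(x,\sigma)$)**.**

**Step 1.** *(Set the memory and the reference value).* Put $L=2^j$ and $f_r=L^2f(x)$.

**Step 2.** *(Test the runs).* For $\alpha=1,-1,\frac12,-\frac12,\dots,2^{-j},-2^{-j}$ in turn, generate $z_1,\dots,z_L$ by (2.1). At each new point $z_l$:

(i) if $f(z_l)\le(1-\gamma/j)f(x)$, report success and return $(z_l,\hat\sigma_l)$;

(ii) if $f(z_l)>f_r$, abandon this run.

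**Step 3.** Report failure.

**Algorithm 2.2** (Spectral residual method with adaptive memory)**.**

**Step 1.** *(Initialize).* Choose $x_1\in R^n$ and $\sigma_1\in[\alpha_{min},\alpha_{max}]$. Set $k:=1$ and $j:=1$.

**Step 2.** *(Stopping test).* If $F(x_k)=0$, stop.

**Step 3.** *(Line search).* Apply Algorithm 2.1 at level $j$ from $(x_k,\sigma_k)$.

**Step 4.** *(Update).* After a success, let $(x_{k+1},\sigma_{k+1})$ be the returned pair and set $j:=1$. After a failure, let $(x_{k+1},\sigma_{k+1})=(x_k,\sigma_k)$ and set $j:=j+1$.

**Step 5.** Increase $k$ by one and return to Step 2.

The first trial point is the usual spectral residual point, and only a fixed number of vectors is stored. An iteration at level $j$ uses at most $2(j+1)2^j$ evaluations.

The analysis uses the bounds $\hat\sigma_l\in[\alpha_{min},\alpha_{max}]$ and one immediate observation. Regard each run as continued for all $L$ steps. If one of these runs has an index $l\le L$ with

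$$f(z_l)\le(1-\gamma/j)f(x),\qquad f(z_m)\le4^jf(x)\quad(m<l), \tag{2.2}$$

then the line search succeeds, at that point or earlier.

## 3 Convergence Analysis

For a run with $\alpha>0$, put $\tau_l=\alpha\hat\sigma_l$ and $t_l=\tau_0+\dots+\tau_{l-1}$. Its *polygon* is

$$z(t)=z_l-(t-t_l)F(z_l),\qquad t_l\le t\le t_{l+1}.$$

We call $\max_l\tau_l$ the *mesh* and $t_L$ the *duration* of the polygon. At level $j$, the run with $\alpha=2^{-i}$ has

$$\text{mesh}\le2^{-i}\alpha_{max},\qquad\text{duration}\ge2^{j-i}\alpha_{min}. \tag{3.1}$$

Runs with $\alpha<0$ give polygons of the same kind for $-F$.

**Theorem 3.1.** *Let $F$ be locally Lipschitz and let $\{x:f(x)\le f(x_1)\}$ be bounded. Then Algorithm 2.2 either stops at a solution or generates a bounded sequence for which $f(x_k)$ decreases to a limit $f_*$. In the latter case every limit point $x_*$ satisfies*

$$f(\varphi_t(x_*))\ge f(x_*)=f_* \tag{3.2}$$

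*for all $t$, positive or negative, at which $\varphi_t(x_*)$ is defined. In particular, if $F\in C^1$, then either $\|F(x_k)\|\to0$ or $F(x_k)^TJ(x_k)F(x_k)/\|F(x_k)\|^2\to0$.*

*Proof.* The values $f(x_k)$ are nonincreasing. Hence the sequence is bounded and $f(x_*)=f_*$ at every limit point.

Suppose that (3.2) fails. Then $f_*>0$, and $f(\varphi_T(x_*))<\theta f_*$ for some $T$ and some $\theta<1$. Both signs of $\alpha$ are tested, so we may assume $T>0$.

Let $\mathcal N$ be the closed unit neighborhood of the arc $\{\varphi_t(x_*):0\le t\le T\}$. Let $\Lambda$ be a Lipschitz constant of $F$ on $\mathcal N$, and let $B$ bound $\|F\|$ there. While a polygon of mesh at most $h$ stays in $\mathcal N$, it satisfies $\|\dot z+F(z)\|\le\Lambda Bh$ almost everywhere. Gronwall's inequality then gives, for $t\le T$,

$$\|z(t)-\varphi_t(x_*)\|\le(\|z_0-x_*\|+Bh)e^{\Lambda T}.$$

Consequently there are $h>0$ and a neighborhood $U$ of $x_*$ with the following property. Every polygon with $z_0\in U$, mesh at most $h$ and duration at least $T$ stays in $\mathcal N$ on $[0,T]$, and its last vertex with $t_l\le T$ satisfies $f(z_l)\le\theta f_*$. Here we have used that this vertex is within $Bh$ of $z(T)$.

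Choose $i\ge0$ with $2^{-i}\alpha_{max}\le h$. Then choose $j_0\ge\max\{i,1\}$ such that

$$2^{j_0-i}\alpha_{min}\ge T,\qquad4^{j_0}f_*\ge B^2,\qquad1-\gamma/j_0\ge\theta .$$

Since $f(x_k)\ge f_*$, relations (2.2) and (3.1) show that the line search at level $j_0$ succeeds from every iterate in $U$.

At each new point the level starts from $1$, and it increases by one after each failure. Every iterate $x_k\in U$ is therefore left by a success at a level at most $j_0$. Thus

$$f_*\le(1-\gamma/j_0)f(x_k).$$

Letting $k\to\infty$ along a subsequence converging to $x_*$ contradicts $f_*>0$. This proves (3.2).

If $F\in C^1$, differentiating at $t=0$ gives $F^TJF=0$ at every limit point. The last assertion follows from boundedness. □

Theorem 3.1 thus gives the conclusion of [6] for the modified method, under weaker hypotheses and for the whole sequence. It also removes the breakdown alternative for systems whose Jacobian may be indefinite or singular.

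**Corollary 3.2.** *In addition to the hypotheses of Theorem 3.1, suppose that some $V\in C^1(R^n)$ satisfies one of the following conditions:*

(a) *$V$ is bounded below and $\nabla V^TF\ge c\|F\|^2$ on $R^n$ for some $c>0$;*

(b) *$V$ has bounded level sets and $\nabla V^TF>0$ wherever $F\ne0$.*

*Then Algorithm 2.2 stops at a solution or $\|F(x_k)\|\to0$.*

*Proof.* Suppose $f_*>0$ and let $x(t)=\varphi_t(x_*)$ for $t\ge0$. By (3.2), $f(x(t))\ge f_*$.

Under (a), $\int\|\dot x\|^2dt\le(V(x_*)-\inf V)/c$. By the Cauchy–Schwarz inequality the solution cannot escape in finite time. The integral therefore extends over $[0,\infty)$, which contradicts $\|\dot x\|^2\ge f_*$.

Under (b), the solution stays in the compact set $\{V\le V(x_*),\ f\ge f_*\}$. On this set $\nabla V^TF$ has a positive minimum. Hence $V(x(t))\to-\infty$, which is impossible. □

The function $V$ need not be known. Condition (a) holds for the gradient of any function that is bounded below, and so covers the second example of Section 2.

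We next bound the number of evaluations. Besides (1.5), we consider the condition

$$\|\varphi_t(x)-\varphi_t(x')\|\le Ce^{-\mu t}\|x-x'\|\qquad\text{for all }x,x'\in R^n,\ t\ge0. \tag{3.3}$$

It implies (1.5): take $x'=\varphi_s(x)$, divide by $s$, and let $s\downarrow0$. It holds, with suitable constants, for every linear system whose eigenvalues have positive real parts. It also holds for flows that contract exponentially in any norm, such as those whose Jacobians have positive diagonals and are uniformly strictly diagonally dominant by rows (see [21]).

**Theorem 3.3.** *Let $F$ be $\Lambda$-Lipschitz on $R^n$. Suppose that $F$ or $-F$ satisfies (1.5) with $C\ge1$ and $0<\mu\le\Lambda$. Put*

$$\kappa=\frac\Lambda\mu,\qquad\rho=\max\{1,\Lambda\alpha_{max}\}\max\Big\{1,\frac1{\Lambda\alpha_{min}}\Big\},\qquad K=\kappa^2(1+\kappa\ln C)\,C^{1+\kappa/2}.$$

*Then Algorithm 2.2 stops at a solution or converges R-linearly to one. For $\varepsilon\in(0,1/2]$, it reaches $\|F(x_k)\|\le\varepsilon\|F(x_1)\|$ within*

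$$O\big(\gamma^{-1}\rho K\ln^2(2+\rho K)\,\ln(1/\varepsilon)\big) \tag{3.4}$$

*evaluations, with an absolute implied constant. If (3.3) holds in place of (1.5), one may take $K=C\kappa^2\ln(2C)$.*

*Proof.* By symmetry, assume that the hypothesis holds for $F$. We first find $h\le1/(4C)$ and $T\ge1$, with $T/h=O(K)$, that have the following property.

**(H)** Every polygon of mesh at most $h/\Lambda$ and duration at least $T/\Lambda$ has a vertex with $\|F(z_l)\|\le\frac12\|F(z_0)\|$, and $\|F(z_m)\|\le2C\|F(z_0)\|$ for all $m\le l$.

To prove (H), we rescale $F$ and time so that $\Lambda=1$ and $\mu=1/\kappa$. Write $r(t)=\|F(z(t))\|$ and $r_l=r(t_l)$.

*Case 1. Condition (1.5) holds.* Set

$$W=1+\kappa\ln C,\qquad T=7\kappa W,\qquad h=\frac1{64\kappa C^{1+\kappa/2}},\qquad\delta=\frac1{16\kappa C}.$$

On $[t_l,t_{l+1}]$ we have $\|F(z(t))-F(z_l)\|\le hr_l$. Hence

$$r_l\le2r(t),\qquad\|\dot z(t)+F(z(t))\|\le2hr(t). \tag{3.5}$$

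Consider a window $[a,a+W]\subset[0,T]$, and let $R$ be the maximum of $r$ on it. We compare the polygon with the exact solution $x(t)$ of (1.4) that meets it at the *midpoint* $a+W/2$. This is allowed because (1.5) holds on every trajectory, and it is the reason for the factor $1/2$ in the exponent. Gronwall's inequality, applied forward and backward from the midpoint, gives

$$\|z(t)-x(t)\|\le2hRe^{W/2}=2\sqrt e\,hC^{\kappa/2}R\le\delta R$$

on the window. Applying (1.5) at $x(a)$, we obtain

$$r(t)\le Ce^{-(t-a)/\kappa}\big(r(a)+\delta R\big)+\delta R. \tag{3.6}$$

Maximizing over $t$ gives $R\le Cr(a)+R/8$, so $R\le2Cr(a)$. Since $Ce^{-W/\kappa}=e^{-1/\kappa}\le1-1/(2\kappa)$, inequality (3.6) also gives

$$r(a+W)\le\Big(1-\frac1{2\kappa}+4C\delta\Big)r(a)=\Big(1-\frac1{4\kappa}\Big)r(a).$$

Apply these two bounds on $m=\lceil6\kappa\rceil\le7\kappa$ consecutive windows. They yield $r\le2Cr_0$ on $[0,mW]$, and $r(mW)\le e^{-3/2}r_0\le r_0/4$. By (3.5), the last vertex with $t_l\le mW$ has $r_l\le r_0/2$. This proves (H).

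*Case 2. Condition (3.3) holds.* Set $h=1/(4C\kappa)$ and $T=2\kappa\ln(2C)$. The error of one step satisfies

$$\|z_{l+1}-\varphi_{\tau_l}(z_l)\|\le(e^{\tau_l}-1-\tau_l)r_l\le\tau_l^2r_l .$$

We write

$$z_m-\varphi_{t_m}(z_0)=\sum_{l<m}\big[\varphi_{t_m-t_{l+1}}(z_{l+1})-\varphi_{t_m-t_{l+1}}(\varphi_{\tau_l}(z_l))\big].$$

By (3.3), (1.5) and the Lipschitz condition,

$$r_m\le Ce^{-t_m/\kappa}r_0+C\sum_{l<m}e^{-(t_m-t_{l+1})/\kappa}\tau_l^2r_l .$$

As $e^{\tau_l/\kappa}\le2$, the numbers $q_l=e^{t_l/\kappa}r_l$ satisfy $q_m\le Cr_0+2Ch\sum_{l<m}\tau_lq_l$. Induction gives

$$q_m\le Cr_0\prod_{l<m}(1+2Ch\tau_l)\le Cr_0e^{t_m/(2\kappa)}.$$

Thus $r_m\le Ce^{-t_m/(2\kappa)}r_0$ at every vertex, which proves (H).

We now return to the original scaling and count evaluations. Put $N=\rho T/h$ and $j_*=\lceil\log_2(2N)\rceil$. Let $i\ge0$ be the least integer with $2^{-i}\alpha_{max}\le h/\Lambda$. Then $2^i\le2\max\{1,\Lambda\alpha_{max}\}/h$, and so

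$$i\le j_*,\qquad2^{j_*-i}\alpha_{min}\ge T/\Lambda,\qquad2^{j_*}\ge2C.$$

Also $1-\gamma/j_*\ge1/4$. By (H), (2.2) and (3.1), the line search always succeeds at level $j_*$.

Each success therefore takes at most $j_*$ iterations and at most

$$\sum_{j\le j_*}2(j+1)2^j\le16(j_*+1)N$$

evaluations. It multiplies $f$ by at most $1-\gamma/j_*$. Hence $\lceil2j_*\gamma^{-1}\ln(1/\varepsilon)\rceil$ successes suffice, which gives (3.4).

Finally, an accepted run has at most $2^{j_*}$ steps, each taken from a point with $\|F\|\le2^{j_*}\|F(x_k)\|$. Therefore

$$\|x_{k+1}-x_k\|\le\alpha_{max}4^{j_*}\|F(x_k)\|. \tag{3.7}$$

The right-hand side tends to zero R-linearly, so the iterates converge R-linearly to a solution. □

For $C=1$ we have $K=\kappa^2$, and residual steps cannot improve this order. Indeed, let $F(x)=(\mu I+S)x$, where $S$ is a skew $2\times2$ matrix and $\|\mu I+S\|=\Lambda$. Then $f(x-tF(x))\ge(1-\kappa^{-2})f(x)$ for every real $t$.

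The global hypotheses are not needed for an asymptotic rate.

**Corollary 3.4.** *Let $F\in C^1$, and let a solution $x_*$ be a limit point of Algorithm 2.2. If the eigenvalues of $J(x_*)$ all have positive real parts, or all have negative real parts, then $x_k\to x_*$ R-linearly.*

*Proof.* By symmetry, consider the positive case. Put $A=J(x_*)$ and choose $C\ge1$ and $\mu>0$ with $\|e^{-tA}\|\le Ce^{-2\mu t}$ for $t\ge0$. The map $E(x)=F(x)-A(x-x_*)$ is $(\mu/C)$-Lipschitz on a closed ball around $x_*$. Let $\pi$ be the projection onto this ball. The map $\tilde F(x)=A(x-x_*)+E(\pi(x))$ is Lipschitz. By variation of constants and Gronwall's inequality, it satisfies (3.3).

Take $i$ and $j_*$ for $\tilde F$ from the preceding proof. Up to the vertex given by (H), the corresponding run for $\tilde F$ stays within $2^{j_*+1}C\alpha_{max}\|\tilde F(z_0)\|$ of $z_0$. If $z_0$ is close to $x_*$, this part lies in the ball and coincides with the run for $F$.

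So, in a neighborhood of $x_*$, the line search for $F$ succeeds by level $j_*$ and (3.7) holds. While the iterates remain there, their displacements are bounded by a geometric series whose sum is proportional to the residual at entry. An iterate close enough to $x_*$ is therefore followed only by iterates in this neighborhood. The sequence converges R-linearly, and its limit is $x_*$. □

## 4 Lower Complexity Bounds

We now show that the factor $C^{\kappa/2}$ belongs to the problem class. An *algorithm* in this section may evaluate $F$ at arbitrary points, chosen from all earlier answers, with no limit on storage or arithmetic. Its starting point and its output count among the evaluated points.

Exponential lower bounds for general Lipschitz fixed point problems were proved in [12]. The additional difficulty here is that every trajectory must satisfy (1.5). We use a resisting oracle as in [19], and a perturbation that vanishes at the sampled points, as in lower bounds for differential equations [13]. The perturbation carries every trajectory into a cone that the algorithm never samples.

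**Theorem 4.1.** *Fix $C>1$, $\Lambda>0$ and $\beta\in(0,1/2)$. There are $\kappa_0$ and $c_0$, depending only on $C$ and $\beta$, such that the following holds for $\kappa\ge\kappa_0$, $n\ge c_0\kappa$ and $N=\lfloor C^{\beta\kappa}\rfloor$.*

*For every deterministic algorithm started at $0$, there is a $\Lambda$-Lipschitz map $F:R^n\to R^n$ satisfying (1.5) with $\mu=\Lambda/\kappa$ such that*

$$\|F(x)\|\ge\|F(0)\|>0$$

*at each of the first $N$ evaluated points. If $\beta<1/4$, the same holds for every randomized algorithm, with probability at least $1/2$.*

*Proof.* Multiplying $F$ by a positive constant changes neither $C$ nor $\kappa$. It is therefore enough to treat $\Lambda=1+4\theta$, where $\theta\in(0,1/10]$ will depend only on $C$ and $\beta$.

*The maps.* Write $x=(s,y)\in R\times R^d$, with $d=n-1$. Let $w\in R^d$ be a unit vector. Let $b:R\to[0,\theta]$ be $\theta$-Lipschitz and satisfy

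$$\int_a^{a+1/2}b(s)\,ds\ge2\delta\qquad\text{for all }a\in R, \tag{4.1}$$

where $0<\delta\le\theta$. Decompose $y=pw+q$ with $q\perp w$. With $u_\pm=\max\{\pm u,0\}$, define

$$u=p-\theta\|q\|,\qquad v=\min\{1,(1-\theta u)_+\},\qquad g=u_-+v\min\{\theta,\,u_++b(s)\},$$

$$F(s,y)=-\big(v,\ -q+(g-\theta\|q\|)w\big).$$

If $u\le0$ and $b(s)=0$, then $v=1$ and $g-\theta\|q\|=-p$. Hence

$$F(s,y)=F_0(s,y):=(-1,y)\qquad\text{whenever }u\le0\text{ and }b(s)=0. \tag{4.2}$$

Note that $\|F_0\|\ge1=\|F_0(0)\|$ everywhere.

*The Lipschitz constant.* As a function of $u$, the continuous function $g$ has slope $-1$ for $u<0$ and slopes in $[-\theta^2,1]$ for $u>0$. It is also $\theta$-Lipschitz in $s$. For two points at distance $D$, we therefore have

$$|\Delta(g-\theta\|q\|)|\le|\Delta p|+2\theta\|\Delta q\|+\theta|\Delta s|\le|\Delta p|+\sqrt5\,\theta D,$$

and $|\Delta v|\le\theta\sqrt{1+\theta^2}\,D$. Since $|\Delta p|^2+\|\Delta q\|^2\le D^2$, it follows that $\|\Delta F\|\le(1+4\theta)D$.

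*Decay along trajectories.* Along any solution of (1.4),

$$\dot q=-q,\qquad\dot u=g\ge u_-\ge0,\qquad\dot s=v.$$

Thus $v$ is nonincreasing, while $u_-$ and $\|q\|$ are nonincreasing and at most $e^{-t}$ times their initial values. In particular,

$$Q=(v^2+u_-^2+\|q\|^2)^{1/2}$$

is nonincreasing. Both $g-u_-$ and $\theta\|q\|$ lie in $[0,\theta Q]$, so

$$(1-\theta)Q\le\|F\|\le(1+\theta)Q. \tag{4.3}$$

Put $U=\max\{1,u_-(0)\}$. At time $t_1=\ln(U/\delta)$ we have $u\ge-\delta$. We claim that $u(t_1+1)\ge\delta$. Otherwise $u<\delta$ on $[t_1,t_1+1]$, and there $\dot s\ge1-\theta^2\ge1/2$ and $\dot u\ge b(s)\dot s$. By (4.1), $u$ would increase by at least $2\delta$ on this interval, a contradiction.

While $\delta\le u\le\theta$, we have $\dot u\ge(1-\theta^2)u$. Since $1/(1-\theta^2)\le1+\theta$, it follows that $u\ge\theta$ from time $\ln U+T_0$ onward, where

$$T_0=1+(2+\theta)\ln(1/\delta).$$

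Once $u\ge\theta$, we have $\dot v=-\theta^2v$. So if $u(0)\ge\theta$, then $v(t)\le e^{-\theta^2t}Q(0)$. If $u(0)<\theta$, then $Q(0)\ge(1-\theta^2)U$, and for all $t\ge0$,

$$v(t)\le e^{-\theta^2(t-T_0-\ln U)}\le Ue^{-\theta^2(t-T_0)}.$$

In both cases $Q(t)\le2e^{-\theta^2(t-T_0)}Q(0)$.

Put $T_1=T_0+\theta^{-2}$. As $Q$ is nonincreasing, every $\mu\in(0,\theta^2]$ satisfies

$$Q(t)\le\min\{1,e^{-\theta^2(t-T_1)}\}\,Q(0)\le e^{-\mu(t-T_1)}Q(0).$$

Now use (4.3) and $(1+\theta)/(1-\theta)\le e^{3\theta}$. We conclude that (1.5) holds with $\mu=(1+4\theta)/\kappa$, provided that $\mu\le\theta^2$ and

$$3\theta+\frac{1+4\theta}{\kappa}\Big(1+\theta^{-2}+(2+\theta)\ln\frac1\delta\Big)\le\ln C. \tag{4.4}$$

*Deterministic algorithms.* Answer every query by $F_0$. Let $(s_i,y_i)$, $1\le i\le N$, be the resulting points, repeating the last one if there are fewer.

Let $w$ be uniformly distributed on the unit sphere of $R^d$. For a unit vector $e$ and $0\le a<1$, the spherical cap bound [1, Lemma 2.2] states that $\Pr(w^Te\ge a)\le\exp(-da^2/2)$. Suppose that

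$$d\ge8\theta^{-2}\ln(4N),$$

which follows from $n\ge c_0\kappa$ for a suitable $c_0$. Then, with probability at least $3/4$, we have $w^Ty_i\le\theta\|y_i\|/2$ for all $i$. These inequalities imply $u\le0$ at every queried point. Indeed, either $p\le0$, or $0<p\le\theta\|y_i\|/2$ and $\|q\|\ge\|y_i\|/2$.

Fix such a $w$ and put

$$b(s)=\theta\min\{1,\min_i|s-s_i|\}.$$

The points $s_i$ divide an interval of length $1/2$ into at most $N+1$ pieces. Over a piece of length $\ell$, the integral of $b$ is at least $\theta\ell^2/4$. By the Cauchy–Schwarz inequality, (4.1) holds with $\delta=\theta/(32(N+1))$.

By (4.2), $F$ agrees with $F_0$ at every queried point. The algorithm therefore generates the same points when applied to $F$, and $\|F\|\ge1=\|F(0)\|$ at all of them.

As $\kappa\to\infty$, the left-hand side of (4.4) tends to

$$3\theta+(1+4\theta)(2+\theta)\beta\ln C.$$

Since $\beta<1/2$, we can fix $\theta$ so that this limit is less than $\ln C$. Then (4.4) and $\mu\le\theta^2$ hold for all large $\kappa$.

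*Randomized algorithms.* Choose $w$ uniformly on the sphere and, independently, $\xi$ uniformly in $[0,1/2)$. Put $\ell=1/(16N)$ and

$$b(s)=\theta\big(\ell-\mathrm{dist}(s,\ \xi+\tfrac12\mathbb Z)\big)_+ .$$

Now (4.1) holds with $\delta=\theta\ell^2/2$. The left-hand side of (4.4) tends to $3\theta+2(1+4\theta)(2+\theta)\beta\ln C$. For $\beta<1/4$ and small $\theta$, this is less than $\ln C$.

Fix the random choices of the algorithm and consider its queries under the answers $F_0$. Each has $b(s_i)\ne0$ with probability $1/(4N)$. Together with the cap bound, this shows that (4.2) applies at all $N$ points with probability at least $1/2$. By Fubini's theorem, some fixed pair $(w,\xi)$ has the required property. □

## 5 Conclusions and Discussion

We have replaced the fixed memory of ANSRM by one that doubles after each failed search. For locally Lipschitz systems with a bounded initial level set, the resulting method can accumulate only at points that minimize the residual over their whole trajectory.

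On the $\Lambda$-Lipschitz systems satisfying (1.5), Theorems 3.3 and 4.1 determine the deterministic complexity exponent. Fix $C>1$, $\Lambda$ and $\varepsilon\in(0,1/2]$. The optimal worst-case number of evaluations, over all dimensions, is

$$C^{\kappa/2+o(\kappa)}\qquad(\kappa\to\infty),$$

and Algorithm 2.2 attains it with any fixed parameters. Thus $C=1$, which corresponds to the setting of [6], is the only fixed value of $C$ for which the complexity is polynomial in $\kappa$.

Some alternative to $F(x_k)\to0$ must remain in Theorem 3.1. For a planar rotation through a right angle, no step along $\pm F$ decreases $f$. Property (3.2) neither implies nor follows from the condition $J^TF=0$ obtained in [3] with other directions.

The maps in Theorem 4.1 are Lipschitz but not differentiable, and their zero sets are unbounded. We have not determined the exponent under bounds on higher derivatives or under uniqueness of the solution. For randomized algorithms, our results place the exponent between $\kappa/4$ and $\kappa/2$. The numerical performance of Algorithm 2.2 has not been tested.
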